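# On the price of a large learning rate in stochastic normalized methods

Claude

*Autonomous unpublished manuscript*

**Abstract** In a stochastic normalized method, the learning rate $\alpha$ is the length of a step. Zhao, Xie and Li argued that variance reduction conflicts with a large learning rate, and proposed a stagewise method that does without it. In this paper, we determine the price of a large learning rate for all methods that evaluate each sample at the two ends of one step. We consider non-convex problems of unrestricted dimension with initial value at most $\Delta$, gradient variance $\sigma^2$ and mean-square smoothness $L$, where $\epsilon\le\sigma\le cL\Delta/\epsilon$. For every constant learning rate $\alpha\ge\epsilon/L$, the optimal computation complexity of finding an $\epsilon$-stationary point is $\Theta(L\Delta\sigma/\epsilon^3+L\Delta\min\{\sigma,L\alpha\}^2/\epsilon^4)$. Hence the $\epsilon^{-3}$ rate survives up to learning rates of order $\sqrt{\sigma\epsilon}/L$, and no further. For stagewise schedules with non-increasing learning rates of at least $\epsilon/L$, non-decreasing batch sizes and at least two iterations per stage, one explicit sum decides, up to absolute constants, whether any such method can succeed. The lower bounds hold for randomized methods, even when every sample loss is smooth and the noise is bounded.

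**Keywords** non-convex problems, stochastic normalized gradient descent, variance reduction, learning rate, lower bound

## 1 Introduction

We consider the non-convex problem

$$\min_{w\in\mathbb R^d}F(w):=\mathrm E[f(w;a)],\tag{1}$$

where $a$ is a random sample. The goal is a point $\bar w$ with $\mathrm E\|\nabla F(\bar w)\|\le\epsilon$. A normalized method updates the parameter by

$$w_t=w_{t-1}-\alpha_t\frac{g_t}{\|g_t\|}.\tag{2}$$

In stochastic normalized gradient descent (SNGD) [1], $g_t$ is a mini-batch gradient. Zhao, Xie and Li [2] proved that SNGD succeeds with $O(\epsilon^{-2})$ iterations, batch size $\sigma^2/\epsilon^2$ and a learning rate of order $\epsilon/L$. They also introduced stagewise SNGD (S-SNGD), which starts from a large learning rate.

SPIDER-SFO [3] lowers the total cost from $\epsilon^{-4}$ to $\epsilon^{-3}$ by evaluating each sample at both ends of a step. Section 5 of [2] points out that the variance bound of this estimator grows with the learning rate, and concludes that SPIDER-SFO needs a small one. That argument uses an upper bound for one estimator. It leaves open whether every estimator suffers in this way, and how small the learning rate has to be.

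We answer both questions. Define the *critical batch size* of a learning rate, and the *capacity* of a schedule with learning rates $\alpha_t$ and batch sizes $b_t$, by

$$b^*(\alpha)=\frac{\max\big\{\sigma\epsilon,\ \min\{\sigma,L\alpha\}^2\big\}}{\epsilon^2},\qquad \mathcal C=\sum_t\min\Big\{1,\frac{b_t}{b^*(\alpha_t)}\Big\}.\tag{3}$$

Our contributions, for $\epsilon\le\sigma\le cL\Delta/\epsilon$ and unrestricted dimension, are as follows.

- We prove a lower bound for every predetermined schedule. It applies to all randomized methods that evaluate each sample of iteration $t$ at two points at least $\alpha_t$ apart (Theorem 1).
- For the monotone stagewise schedules of Definition 3, we prove that a capacity of order $L\Delta/\epsilon^2$ is necessary (Theorem 2). We give a normalized method for which it is also sufficient (Theorem 3).
- For a constant learning rate $\alpha\ge\epsilon/L$, we obtain the optimal computation complexity $\Theta(L\Delta\,b^*(\alpha)/\epsilon^2)$ (Corollary 1). With $L=\sigma=\Delta=1$ and $\alpha=\epsilon^p$, $0\le p\le1$, this is $\Theta(\epsilon^{-\max\{3,\,4-2p\}})$.

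## 2 Preliminary and related work

### 2.1 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_W$ for the orthogonal projection onto a subspace $W$. The letter $C$ denotes an absolute constant that may change from line to line.

**Assumption 1.** $F\ge0$, $F(0)\le\Delta$, $\mathrm E\nabla f(w;a)=\nabla F(w)$, and for all $w,w'$,

$$\mathrm E\|\nabla f(w;a)-\nabla F(w)\|^2\le\sigma^2,\qquad \mathrm E\|\nabla f(w;a)-\nabla f(w';a)\|^2\le L^2\|w-w'\|^2.$$

**Assumption 2.** Assumption 1 holds, and its two displayed inequalities hold for every $a$ without the expectation.

Our upper bound uses Assumption 1. Our hard instances satisfy the stronger Assumption 2.

A *schedule* is a deterministic sequence $(\alpha_t,b_t)_{t=1}^T$ with $\alpha_t>0$ and integers $b_t\ge1$. It uses $N=\sum_tb_t$ samples, and its computation complexity is $2N$ gradients. A method knows the schedule and $L,\sigma,\Delta,\epsilon$. Its choices, including its output $\bar w$, are arbitrary measurable functions of earlier answers and a random seed.

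**Definition 1.** A *normalized method* starts at $w_0=0$. In iteration $t$ it chooses any $g_t\ne0$, performs (2), draws $b_t$ fresh samples, and receives their gradients at $w_{t-1}$ and $w_t$.

Apart from an initial batch at $w_0$, this covers SNGD, S-SNGD, SNGD with momentum [4], and the normalized forms of SPIDER [3] and STORM [5]. The lower bounds hold for a larger class.

**Definition 2.** In iteration $t$, a *two-point method* announces $b_t$ pairs $(w,w')$ with $\|w-w'\|\ge\alpha_t$. For each pair a fresh sample $a$ is drawn, and the method receives $f(\cdot;a)$, $\nabla f(\cdot;a)$ and $F$ at both points.

**Definition 3.** A schedule is *monotone stagewise* if $\alpha_t$ is non-increasing, $\alpha_T\ge\epsilon/L$, $b_t$ is non-decreasing, and the iterations split into consecutive stages of length at least two on which $(\alpha_t,b_t)$ is constant.

Under Assumption 1, $\nabla F$ is $L$-Lipschitz, so the following lemma applies.

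**Lemma 1** ([2, Lemma 1]). If $z_+=z-\eta g/\|g\|$ with $\eta>0$, then

$$\|\nabla F(z)\|\le\frac{F(z)-F(z_+)}{\eta}+\frac{L\eta}2+2\|\nabla F(z)-g\|.$$

For $g=0$, the inequality holds with any unit vector in place of $g/\|g\|$.

### 2.2 Related work

The closest work is by Arjevani et al. [6]. They proved the lower bound $\Omega(L\Delta\sigma^2/\epsilon^4)$ when only $F$ is smooth, and $\Omega(L\Delta\sigma/\epsilon^3)$ under mean-square smoothness. Liang and Luo [7] extended the first bound to $(L_0,L_1)$-smooth objectives and showed that SNGD attains it. None of these bounds depends on the step length.

The discussion in [6] also asks about methods that use each sample once, and about smooth samples with bounded noise. These questions concern the two ends of our range, and we claim no priority for them. Our subject is the dependence on the learning rate and on the schedule.

Lower bounds for fixed update rules are known for SGD [8] and for SNGD with polynomial parameters [9]. Defazio and Bottou [10] observed empirically that variance reduction degrades when the iterate moves quickly.

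Our proofs borrow several ideas. The randomly rotated chain with a quadratic term follows Carmon et al. [11], and the smooth indicator of its last active link follows [6]. The noise consists of random Fourier features [12]. Tracking the overlap with a hidden direction, and conditioning under rotations, are familiar from query lower bounds [13, 14]. Our estimator combines a snapshot [15], recursive differences [3], nested reference points [16] and exponential averaging [5].

## 3 Lower bound for arbitrary schedules

The hard objective hides a sequence of directions that must be found in order. We call the term that leads from one direction to the next a *link*. Short links are numerous, and distant pairs of points reveal little about them. Long links are few, but even close pairs reveal little about them. We join three chains so that the link length can be chosen separately against three parts of the schedule.

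### 3.1 The objective

Fix a smooth non-decreasing $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $\theta=1-\psi$ and $\phi(y)=8+4\arctan y$. Then $0<\phi<15$, $\phi'>0$, and $\phi'\ge2$ on $[-1,1]$.

Let $n\ge8$, and let $u_1,\dots,u_n\in\mathbb R^{d_0}$ be an orthonormal frame. For $x\in\mathbb R^{d_0}$, write $y_j=u_j^{\mathrm T}x$ and $q_j=\psi(y_j)^2$. Let $\kappa(y)=y^2\theta(ny^2)$. For $2\le J\le n$, define

$$\delta_J=\Big\|x-\sum_{j\le J}y_ju_j\Big\|^2+\sum_{j\le J}\kappa(y_j),\qquad A_J=\sum_{j=2}^Jq_{j-1}\phi(y_j),$$

$$D_J=\sum_{j=2}^J\theta\Big(\sum_{k=j}^Jq_k\Big)q_{j-1}\phi(y_j),\qquad Q_J=A_J-\psi(\delta_J/4)D_J.$$

Thus $0\le Q_J\le15(n-1)$. The subtracted term switches off the last active link when $x$ is far from the span of the frame. Also define

$$G=\psi\Big(\frac1n\sum_{j=1}^nq_j\Big),\qquad\chi=\theta(\|x\|^2/R^2),\qquad R=C_0\sqrt n,$$

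where the absolute constant $C_0\ge1$ is chosen below. We call $x$ *$J$-quiet* if $\|x\|>R$, or if $y_j^2<1/(2n)$ for all $j>J$.

**Lemma 2.** The following statements hold.

(a) $\|\nabla^2(\chi Q_J)\|\le C$, $\|\nabla(\chi G)\|\le C/\sqrt n$ and $\|\nabla^2(\chi G)\|\le C/n$. The vector $\nabla(\chi Q_J)(x)$ lies in $\mathrm{span}\{x,u_1,\dots,u_J\}$, within distance $C$ of $\mathrm{span}\{x,u_1,\dots,u_{J-1}\}$.

(b) Let $0\le\gamma\le15n$ and $H=\frac12\|x\|^2-\chi\,(\phi(y_1)+Q_n+\gamma G)$. If $\|\nabla H(x)\|<1$, then $\|x\|<R/2$ and $y_j\ge1$ for all $j$. In particular, $\chi G=1$ at $x$.

(c) If $x$ is $0$-quiet, then $\chi Q_n=\chi G=0$ near $x$. If $2\le J\le n/2$, $x$ is $J$-quiet, and $y_J<1/2$ or $\delta_J>4$, then $\chi Q_n=\chi Q_J$ and $\chi G=0$ near $x$.

*Proof.* (a) Differentiate along a unit vector $v$, and write $v_j=u_j^{\mathrm T}v$ and $l_j=q_{j-1}\phi(y_j)$. We have $|q_j'|\le C\sqrt{q_j}\,|v_j|$ and $|q_j''|\le Cv_j^2$. Hence

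$$|l_j'|\le C\sqrt{q_{j-1}}\,(|v_{j-1}|+|v_j|),\qquad|l_j''|\le C(v_{j-1}^2+v_j^2).$$

It follows that $\|\nabla A_J\|\le C\sqrt n$, $\|\nabla^2A_J\|\le C$, $\|\nabla G\|\le C/\sqrt n$ and $\|\nabla^2G\|\le C/n$.

Put $\tau_j=\sum_{k=j}^Jq_k$. Only indices with $\tau_j<1$ contribute to $D_J$ and its derivatives. If there are any, they form an interval $\{j_0,\dots,J\}$, on which $\sum_jq_{j-1}\le1+\tau_{j_0}\le2$. By the Cauchy–Schwarz inequality, the sums of $|l_j|$, $|l_j'|$ and $|l_j''|$ over this interval are at most $C$. So is each $|\tau_j'|$ and $|\tau_j''|$ on it. Hence $D_J$ and its first two derivatives are bounded by $C$.

Next, $0\le\kappa\le1/n$, $|\kappa'|\le C/\sqrt n$ and $|\kappa''|\le C$. These give $\|\nabla\delta_J\|\le2\sqrt{\delta_J}+C$ and $\|\nabla^2\delta_J\|\le C$. Since $\psi(\delta_J/4)$ is constant for $\delta_J\ge4$, the product $\psi(\delta_J/4)D_J$ has gradient and Hessian bounded by $C$.

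Finally, $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$, so the product rule gives the three norm bounds. The last claim follows from

$$\nabla(\chi Q_J)=Q_J\nabla\chi+\chi\nabla A_J-\chi\nabla\big(\psi(\delta_J/4)D_J\big),$$

because $\nabla\chi$ is parallel to $x$ and the coefficient of $u_J$ in $\nabla A_J$ is at most $4$.

(b) The function $V=\phi(y_1)+Q_n+\gamma G$ is non-negative. By the bounds above, $\|\nabla V\|\le C_1\sqrt n$, with $C_1$ independent of $C_0$. Since $-V\nabla\chi$ is a non-negative multiple of $x$, we have $\|\nabla H\|\ge\|x\|-C_1\sqrt n$. Choose $C_0=2(C_1+1)$. Then $\|x\|<R/2$, so $\chi=1$ near $x$.

Let $x_\perp$ be the component of $x$ orthogonal to the frame. The corresponding component of $\nabla H$ is $(1+\frac12\psi'(\delta_n/4)D_n)x_\perp$. Hence $\|x_\perp\|<1$ and $\delta_n<2$, so $Q_n=A_n$ near $x$.

Every term of $\phi(y_1)+A_n+\gamma G$ is non-decreasing in every $y_j$. If $j$ were the first index with $y_j<1$, we would get $u_j^{\mathrm T}\nabla H\le y_j-\phi'(y_j)\le-1$, a contradiction.

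(c) If $\|x\|>R$, then $\chi=0$ near $x$. Otherwise, near $x$, we have $q_j=0$ and $\kappa(y_j)=y_j^2$ for $j>J$. This gives $G=0$, and gives $Q_n=0$ when $J=0$. For $J\ge2$ it gives $\delta_n=\delta_J$ and

$$Q_n-Q_J=q_J\,\phi(y_{J+1})\,\big(1-\psi(\delta_J/4)\big),$$

which vanishes near $x$. ∎

We now join three chains. Fix $\rho_1,\rho_2,\rho_3\in[\epsilon,\sigma]$, and put

$$r_i=\frac{C_2\rho_i}L,\qquad n_i=\Big\lfloor\frac{\Delta}{90\epsilon r_i}\Big\rfloor,$$

where $C_2\ge1$ is a large absolute constant. Suppose that $\sigma\epsilon\le L\Delta/(720C_2)$. Then

$$n_i\ge8,\qquad n_i\ge\frac{L\Delta}{180C_2\,\epsilon\rho_i},\qquad \max_kr_k\le r_in_i.\tag{4}$$

Let $d=3d_0$, write $w=(w^1,w^2,w^3)$, and put $x^i=w^i/r_i$. Block $i$ has its own frame of length $n_i$, and a superscript $i$ denotes the corresponding function of $x^i$. With $\pi_0=1$ and $\pi_i=\chi^iG^i$, define

$$F(w)=\Delta+\sum_{i=1}^32\epsilon r_i\Big[\frac12\|x^i\|^2-\chi^i\big(\pi_{i-1}\phi(y_1^i)+Q^i_{n_i}\big)\Big].\tag{5}$$

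**Lemma 3.** We have $F\ge0$, $F(0)\le\Delta$ and $\|\nabla^2F\|\le L/2$. If $x^3$ is $J$-quiet for some $J<n_3$, then $\|\nabla F(w)\|\ge2\epsilon$.

*Proof.* The total amount subtracted in (5) lies between $0$ and $\sum_i30\epsilon r_in_i\le\Delta$. This proves the first two claims.

By Lemma 2(a), the terms involving only block $i$ have Hessian norm at most $C\epsilon/r_i$. The Hessian blocks of the term joining blocks $i$ and $i+1$ have norms at most

$$\frac{C\epsilon r_{i+1}}{n_ir_i^2},\qquad\frac{C\epsilon}{\sqrt{n_i}\,r_i},\qquad\frac{C\epsilon}{r_{i+1}}.$$

By (4), all these quantities are at most $CL/C_2$. We fix $C_2$ so that $\|\nabla^2F\|\le L/2$.

If $\pi_{i-1}=1$, the gradient of $F$ in block $i$ is $2\epsilon\nabla H(x^i)$. Here $\gamma=(r_{i+1}/r_i)\chi^{i+1}\phi(y_1^{i+1})\le15n_i$ for $i<3$, and $\gamma=0$ for $i=3$. Suppose that $\|\nabla F(w)\|<2\epsilon$. Applying Lemma 2(b) to the blocks in order gives $\pi_1=\pi_2=1$, $\|x^3\|<R^3/2$ and $y^3_{n_3}\ge1$, where $R^3$ is the radius for block 3. So $x^3$ is not $J$-quiet. ∎

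### 3.2 The samples

A sample $a$ consists of independent vectors $\omega_1,\dots,\omega_d\sim\mathcal N(0,I_d)$ and independent uniform phases $\vartheta_1,\dots,\vartheta_d\in[0,2\pi)$. Let $\Omega$ be the matrix with rows $\omega_k^{\mathrm T}$, and let $\ell=6\sigma/L$. Define

$$\Xi(w;a)=\frac{\sigma\ell}{3d}\sum_{k=1}^d\cos\Big(\frac{\omega_k^{\mathrm T}w}\ell+\vartheta_k\Big),\qquad f(w;a)=F(w)+\mathbf 1\{\|\Omega\|\le3\sqrt d\}\,\Xi(w;a).\tag{6}$$

When $\|\Omega\|\le3\sqrt d$, we have $\|\nabla\Xi\|\le\sigma$ and $\|\nabla^2\Xi\|\le3\sigma/\ell=L/2$ everywhere. Averaging over the phases shows that the added term and its gradient have mean zero. Hence Assumption 2 holds. Moreover, $\Pr(\|\Omega\|>3\sqrt d)\le e^{-d/2}$ [17, Theorem II.13].

The next lemma bounds what one sample reveals about a hidden direction $p$.

**Lemma 4.** Let $d\ge48$, and let $W$ be a fixed subspace with $\dim W^\perp\ge d/6$. Fix $w,w'\in W$ at distance $h>0$, a unit vector $p\in W^\perp$, and $\lambda,\lambda'\in\mathbb R$. Put

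$$Y=\lambda p+P_{W^\perp}\nabla\Xi(w;a),\qquad Y'=\lambda'p+P_{W^\perp}\nabla\Xi(w';a).$$

Then

$$\mathrm E\|P_{\mathrm{span}\{Y,Y'\}}p\|^2\le C\Big[\frac{(\lambda+\lambda')^2}{\sigma^2}+\frac{(\lambda-\lambda')^2}{\min\{\sigma,Lh\}^2}+\frac1d\Big].$$

*Proof.* Put $\mu=h/(2\ell)$ and $\bar\mu=\min\{1,\mu\}$. The variable $z_k=\omega_k^{\mathrm T}(w-w')/(2\ell)$ has law $\mathcal N(0,\mu^2)$. The phase $\vartheta_k'=\vartheta_k+\omega_k^{\mathrm T}(w+w')/(2\ell)$ is uniform modulo $2\pi$ and independent of $\omega_k$. Define

$$\zeta_k=\Big(\sin\vartheta_k'\cos z_k,\ \frac{\cos\vartheta_k'\sin z_k}{\bar\mu}\Big)^{\mathrm T},\qquad\xi=\Big(\frac{\lambda+\lambda'}2,\ \frac{\lambda-\lambda'}{2\bar\mu}\Big)^{\mathrm T}.$$

The span of $Y$ and $Y'$ is the column space of

$$Z=\Big[\frac{Y+Y'}2,\ \frac{Y-Y'}{2\bar\mu}\Big]=p\xi^{\mathrm T}-\frac\sigma{3d}\sum_k(P_{W^\perp}\omega_k)\zeta_k^{\mathrm T}.$$

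Let $\Sigma=d^{-1}\sum_k\zeta_k\zeta_k^{\mathrm T}$. Direct calculation gives

$$\mathrm E\Sigma=\mathrm{diag}\Big(\frac{1+e^{-2\mu^2}}4,\ \frac{1-e^{-2\mu^2}}{4\bar\mu^2}\Big)\succeq\frac I5,\qquad\mathrm E\|\zeta_k\|^4\le6.$$

By Chebyshev's inequality in the Frobenius norm, $\Sigma\succeq I/10$ except with probability at most $600/d$. On the exceptional event, we bound the squared projection by $1$.

The $\zeta_k$ depend only on the phases and on the vectors $P_W\omega_k$, so they are independent of the vectors $P_{W^\perp}\omega_k$. Condition on $\zeta_1,\dots,\zeta_d$ with $\Sigma\succeq I/10$, and write $d'=\dim W^\perp$. In coordinates on $W^\perp$, the matrix $(3\sqrt d/\sigma)Z\Sigma^{-1/2}$ has the law of $p\tilde\xi^{\mathrm T}+\Gamma$. Here $\Gamma$ is a standard Gaussian $d'\times2$ matrix, and $\|\tilde\xi\|^2\le90d\|\xi\|^2/\sigma^2$.

Take $p$ as the first basis vector. The first row is then $v^{\mathrm T}$, with $v\sim\mathcal N(\tilde\xi,I_2)$. The other rows form an independent standard Gaussian matrix $\Gamma_0$. The squared projection of $p$ equals

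$$v^{\mathrm T}(vv^{\mathrm T}+\Gamma_0^{\mathrm T}\Gamma_0)^{-1}v\le v^{\mathrm T}(\Gamma_0^{\mathrm T}\Gamma_0)^{-1}v.$$

The inverse Wishart mean is $\mathrm E(\Gamma_0^{\mathrm T}\Gamma_0)^{-1}=I/(d'-4)$. So the right side has expectation $(\|\tilde\xi\|^2+2)/(d'-4)$. The lemma follows from $d'-4\ge d/12$ and $\sigma\bar\mu=\min\{\sigma,Lh/12\}$. ∎

### 3.3 The lower bound

**Theorem 1.** There is an absolute constant $c\in(0,1)$ with the following property. Let $\epsilon\le\sigma\le cL\Delta/\epsilon$. Split a schedule into three consecutive, possibly empty, phases $I_1,I_2,I_3$. Suppose that $\rho_1,\rho_2,\rho_3\in[\epsilon,\sigma]$ satisfy

$$\sum_{t\in I_i}\min\Big\{1,\frac{b_t\epsilon^2}{\Lambda_t^2}\Big\}\le\frac{cL\Delta}{\epsilon\rho_i}\quad(i=1,2,3),\tag{7}$$

where $\Lambda_t=\min\{\sigma,\max\{\rho_i,L\alpha_t\}\}$ for $t\in I_i$. Then there is a dimension $d=O(N(L\Delta/\epsilon^2)^3)$ in which, for every two-point method with this schedule, some problem satisfying Assumption 2 has

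$$\Pr\big(\|\nabla F(\bar w)\|\ge2\epsilon\big)\ge3/4.$$

In particular, $\mathrm E\|\nabla F(\bar w)\|>\epsilon$.

*Proof.* Use (5) and (6) with three independent uniformly random frames. Take $d_0$ to be a sufficiently large constant multiple of $N\max_in_i^3$, and fix the seed of the method. We prove the probability bound over the frames and samples. Averaging over the seed and then fixing the frames gives the theorem.

*Step 1: an auxiliary run.* Let $F_{i,J}$ be obtained from (5) by replacing $Q^i_{n_i}$ with $Q^i_J$ and keeping only the quadratic terms of the blocks after $i$. It depends only on the earlier frames and on $u_1,\dots,u_J$ in block $i$. During phase $i$, we regard the directions $u_j$ of block $i$ as vectors of $\mathbb R^d$.

The auxiliary run maintains a level $J$, a subspace $W$, and the overlap $\Phi=\|P_Wu_J\|^2$. To *reset* $W$ means to set it to the sum of the other two coordinate blocks and $\mathrm{span}\{u_1,\dots,u_{J-1}\}$. After a reset, $\Phi=0$.

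At the start of phase $i$, even an empty one, we declare the earlier frames and $u_1$ public, set $J=2$, and reset $W$. Each iteration then has three parts.

1. The method announces its points, and they are added to $W$.
2. One sample at a time, the answers are computed with $F_{i,J}+\Xi(\cdot;a)$ in place of $f(\cdot;a)$ and $F_{i,J}$ in place of $F$. The two gradients are added to $W$.
3. If $\Phi>1/40$, we declare $u_J$ public, increase $J$ by one, and reset $W$. If now $J>n_i/2$, the run is aborted.

The method sees only the answers. At all times, $\dim W^\perp\ge d_0-n_i-4N\ge d/6$. The run has two properties.

(P1) Given everything the run has used so far, the directions $u_j$ with $j>J$ form a uniform frame orthogonal to $u_1,\dots,u_J$ in block $i$, and the later frames are uniform.

This holds because the run has not consulted those directions.

(P2) Given the public directions, the answers and the outcomes of the tests in part 3, the law of $u_J$ is invariant under the group $\mathcal O_W$ of orthogonal maps that fix $W$ pointwise.

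We prove (P2) by induction. After a reset, $u_J$ is uniform on the unit sphere of $W^\perp$ by (P1). Part 1 reveals nothing and shrinks the group. A negative test in part 3 conditions on an invariant event.

In part 2, replace $u_J$ and all $\omega_k$ by their images under some $O\in\mathcal O_W$. The queried points lie in $W$, so the returned values are unchanged and the returned gradients are multiplied by $O$. Thus $u_J$ and the answer have a jointly invariant law. Averaging a conditional law of $u_J$ given the answer over the compact group $\mathcal O_W$ gives an equivariant version of it. This version is invariant under every $O\in\mathcal O_W$ that fixes the two gradients, which is (P2) for the enlarged $W$.

*Step 2: the run is rarely aborted.* By (P2), part 1 of iteration $t$ increases $\Phi$ in expectation by at most $2b_t/\dim W^\perp\le12b_t/d$.

Consider one sample in part 2, with points $w,w'$ at distance $h\ge\alpha_t$. Condition on the frames and on the past. If $u_J\in W$, then $\Phi$ cannot increase. Otherwise, let $p$ be the unit vector along $P_{W^\perp}u_J$. Since $W$ contains the other blocks, $x^i$ and $u_1,\dots,u_{J-1}$, Lemma 2(a) gives

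$$P_{W^\perp}\nabla F_{i,J}(w)=-2\epsilon P_{W^\perp}\nabla(\chi Q_J)(x^i)=\lambda p.$$

Likewise the projection at $w'$ is $\lambda'p$, and

$$|\lambda|,|\lambda'|\le C\epsilon,\qquad|\lambda-\lambda'|\le C\epsilon\min\{1,h/r_i\}.$$

We also have

$$\frac{\min\{1,h/r_i\}}{\min\{\sigma,Lh\}}\le\frac1{\Lambda_t}.$$

Indeed, the left side is at most $1/\sigma$ when $Lh\ge\sigma$, and equals $1/\max\{Lh,Lr_i\}$ otherwise. By Lemma 4, the sample increases $\Phi$ in expectation by at most $C\epsilon^2/\Lambda_t^2+C/d$.

Let $X_t\in[0,1]$ be the total increase of $\Phi$ in parts 1 and 2, with $X_t=0$ after an abort. We have shown that

$$\mathrm EX_t\le C\min\{1,b_t\epsilon^2/\Lambda_t^2\}+Cb_t/d.$$

An abort in phase $i$ requires $\lfloor n_i/2\rfloor-1\ge n_i/4$ increases of $J$. It therefore requires $\sum_{t\in I_i}X_t\ge n_i/160$. By Markov's inequality, (4) and (7), its probability is at most $Cc+CN/d$. This is at most $1/20$ for small $c$ and our choice of $d$.

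*Step 3: the auxiliary run agrees with the real run.* Besides an abort, we exclude three events.

- Part 1 of some iteration increases $\Phi$ by more than $1/40$. By Markov's inequality, this has probability at most $480N/d$.
- Some sample has $\|\Omega\|>3\sqrt d$. This has probability at most $Ne^{-d/2}$.
- Some announced point, or the output, fails to be $J$-quiet in the current block or $0$-quiet in a later block. By (P1), a block with $\|x\|\le R$ has $\mathrm E\sum_{j>J}y_j^2\le nR^2/(d_0-n)$. Markov's inequality and a union bound give probability at most $CN\max_in_i^3/d$.

By the choice of $d$, these three probabilities sum to at most $1/10$. With probability at least $3/4$, none of the excluded events occurs.

In that case $\Phi\le1/20$ after part 1 of every iteration. Let $x$ be the rescaled current block of an announced point. The vector $\tilde x=x-\sum_{j<J}y_ju_j$ lies in $W$, so

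$$y_J^2=(\tilde x^{\mathrm T}P_Wu_J)^2\le\frac{\|\tilde x\|^2}{20}\le\frac{y_J^2+\delta_J}{20}.$$

Hence $\delta_J>4$ or $y_J^2\le4/19<1/4$. By Lemma 2(c), $F=F_{i,J}$ near every announced point. By induction on the iterations, the two runs have the same answers and the same output. The third block of this output is $J$-quiet with $J\le n_3/2$, and Lemma 3 gives $\|\nabla F(\bar w)\|\ge2\epsilon$. ∎

## 4 Stagewise schedules

We now show that the capacity in (3) characterizes monotone stagewise schedules. Necessity follows by choosing short links, then long links, then short links again.

**Theorem 2.** Let $\epsilon\le\sigma\le cL\Delta/\epsilon$. If a monotone stagewise schedule has $\mathcal C\le cL\Delta/\epsilon^2$, then the conclusion of Theorem 1 holds for it.

*Proof.* Let $I_2=\{t:(L\alpha_t)^2\le\sigma\epsilon,\ b_t\le\sigma/\epsilon\}$. By monotonicity, $I_2$ is an interval. Let $I_1$ and $I_3$ be the iterations before and after it. If $I_2$ is empty, let $I_1$ contain all iterations. Take $\rho_1=\rho_3=\epsilon$ and $\rho_2=\sigma$.

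Let $t\notin I_2$. If $(L\alpha_t)^2>\sigma\epsilon$, then $\Lambda_t^2/\epsilon^2=b^*(\alpha_t)$. Otherwise $b_t>\sigma/\epsilon=b^*(\alpha_t)$. In both cases, the summand in (7) is at most the summand in (3). This verifies (7) for $i=1,3$.

For $t\in I_2$, we have $b_t\le b^*(\alpha_t)=\sigma/\epsilon$ and $\Lambda_t=\sigma$. So the sum in (7) is at most $(\epsilon/\sigma)\,\mathcal C\le cL\Delta/(\epsilon\sigma)$. ∎

For sufficiency, we use long steps to carry out short updates. Assume $d\ge2$, and split each stage into groups of two or three iterations, called *detours*. Two or three steps of length $\alpha$ can join any points $z,z'$ with $\|z-z'\|\le\alpha$, including $z=z'$. We fix such a route at the start of each detour. Summing the mini-batch gradient differences along it gives an unbiased estimate of $\nabla F(z')-\nabla F(z)$.

A detour with parameters $(\alpha,b)$ has *weight* $\nu=\min\{1,b/b^*(\alpha)\}$. Its *rank* $m$ is the largest number in $\{1,2,4,\dots\}$ with $m\le\min\{L\alpha/\epsilon,\sqrt{\sigma/\epsilon}\}$. Detours of equal rank are consecutive. We use two routines, each of which consumes weight at most $k+2$.

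- $\mathrm{Diff}(z,z';k)$ uses one detour to move to $z$. It then shuttles between $z$ and $z'$ until the shuttles have total weight at least $k$. It returns the $\nu$-weighted average of their estimates, with the sign reversed on return trips.
- $\mathrm{Grad}(z;k)$ uses one detour to move to $z$. It then makes closed detours until they have total weight at least $k$. It returns the average of the sample gradients at $z$ from their first iterations.

**Lemma 5.** Under Assumption 1 with $\epsilon\le\sigma$, both routines are conditionally unbiased. The conditional variance of $\mathrm{Grad}(z;k)$ is at most $\sigma\epsilon/k$. On detours of rank $m$, that of $\mathrm{Diff}(z,z';k)$ is at most $48m^2\epsilon^3/(\sigma k)$.

*Proof.* The weights are deterministic and the samples are fresh, so both routines are unbiased. Every detour has $b\ge\nu b^*(\alpha)\ge\nu\sigma/\epsilon$. Hence Grad averages at least $k\sigma/\epsilon$ samples, which gives the first bound.

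One sample difference has variance at most $\min\{L^2\alpha^2,4\sigma^2\}$. So the estimate from one detour has variance at most

$$\frac{12\min\{\sigma,L\alpha\}^2}{\nu\,b^*(\alpha)}=\frac{12\epsilon^3}{\nu\sigma}\min\Big\{\frac{L^2\alpha^2}{\epsilon^2},\frac\sigma\epsilon\Big\}\le\frac{48m^2\epsilon^3}{\nu\sigma}.$$

A $\nu$-weighted average of independent estimates with variances at most $V/\nu$ has variance at most $V/\sum\nu$. This gives the second bound. ∎

**Algorithm 1** Normalized method with detours

1. Set $\eta=\epsilon/L$, $z_0=0$ and $v=\mathrm{Grad}(z_0;\sigma/\epsilon)$.
2. For each rank $m$ in decreasing order, set $\beta=m\epsilon/\sigma$. While the unused detours of rank $m$ have total weight at least $9m$, run the following cycle.
   - For $j=0,\dots,m-1$, set $\hat g_j=v+\mathrm{Diff}(z_0,z_j;1)$ and $z_{j+1}=z_j-\eta\,\hat g_j/\|\hat g_j\|$.
   - Set $v\leftarrow(1-\beta)\big(v+\mathrm{Diff}(z_0,z_m;m)\big)+\beta\,\mathrm{Grad}(z_m;m)$, and then $z_0\leftarrow z_m$.

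   Spend the remaining detours of this rank on closed routes.
3. Return $\bar w$, chosen uniformly among the points $z_0,\dots,z_{m-1}$ of all cycles.

Any two points $z_j$ of one cycle are within distance $m\eta\le\alpha$, so every detour is feasible. Thus Algorithm 1 is a normalized method that follows the schedule exactly, and its output is one of its iterates.

**Theorem 3.** Suppose that Assumption 1 holds, $d\ge2$ and $\epsilon\le\sigma\le L\Delta/\epsilon$. If a monotone stagewise schedule has $\mathcal C\ge90L\Delta/\epsilon^2$, then Algorithm 1 satisfies $\mathrm E\|\nabla F(\bar w)\|\le22\epsilon$. If $\mathcal C\ge90\cdot22^4L\Delta/\epsilon^2$, then running it with $\epsilon/22$ in place of $\epsilon$ gives $\mathrm E\|\nabla F(\bar w)\|\le\epsilon$.

*Proof.* The detours have total weight at least $\mathcal C/3$. A cycle makes $m$ updates and consumes weight at most $3m+2(m+2)\le9m$. The weight spent outside cycles is at most

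$$\frac\sigma\epsilon+2+\sum_m9m\le\frac{3\sigma}\epsilon+18\sqrt{\frac\sigma\epsilon}\le\frac{21L\Delta}{\epsilon^2}.$$

Hence the total number $K$ of updates satisfies $K\ge L\Delta/\epsilon^2$.

Let $e=\mathrm E\|v-\nabla F(z_0)\|^2$ at the start of a cycle, and let $e_+$ be its value after the cycle. Initially $e\le\epsilon^2$. Since $\beta\le1$, Lemma 5 gives

$$e_+\le(1-\beta)^2\Big(e+\frac{48m\epsilon^3}\sigma\Big)+\beta^2\frac{\sigma\epsilon}m\le(1-\beta)e+49\beta\epsilon^2.$$

So $e\le49\epsilon^2$ throughout. Since $m^2\le\sigma/\epsilon$, Lemma 5 also gives $\mathrm E\|\hat g_j-\nabla F(z_j)\|^2\le97\epsilon^2$. Summing Lemma 1 over all updates, we obtain

$$\mathrm E\|\nabla F(\bar w)\|\le\frac\Delta{\eta K}+\frac{L\eta}2+2\sqrt{97}\,\epsilon\le22\epsilon.$$

Replacing $\epsilon$ by $\epsilon/22$ multiplies $b^*$ by at most $22^2$, so it divides $\mathcal C$ by at most $22^2$. It preserves the other hypotheses, and the last claim follows. ∎

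**Corollary 1.** Let $\epsilon\le\sigma\le cL\Delta/\epsilon$ and $\alpha\ge\epsilon/L$. Consider all schedules, monotone or not, with $\alpha_t\ge\alpha$ for every $t$. The least computation complexity with which a normalized method guarantees $\mathrm E\|\nabla F(\bar w)\|\le\epsilon$ in every dimension $d\ge2$ is

$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\,b^*(\alpha)\Big)=\Theta\Big(\frac{L\Delta\sigma}{\epsilon^3}+\frac{L\Delta\min\{\sigma,L\alpha\}^2}{\epsilon^4}\Big).$$

This holds under either assumption, and also for two-point methods. The order is attained with $\alpha_t\equiv\alpha$.

*Proof.* Apply Theorem 1 with all iterations in $I_1$. The choice $\rho_1=\epsilon$ shows that success requires $N>cL\Delta\min\{\sigma,L\alpha\}^2/\epsilon^4$. The choice $\rho_1=\sigma$ shows that it requires $N>cL\Delta\sigma/\epsilon^3$. For the upper bound, apply Theorem 3 to one stage with batch size $\lceil b^*(\alpha)\rceil$ and $\lceil90\cdot22^4L\Delta/\epsilon^2\rceil$ iterations. ∎

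## 5 Comparison with SPIDER-SFO and S-SNGD

Corollary 1 has three regimes.

| Learning rate | Critical batch size | Optimal computation complexity |
|---|---|---|
| $\epsilon/L\le\alpha\le\sqrt{\sigma\epsilon}/L$ | $\sigma/\epsilon$ | $\Theta(L\Delta\sigma/\epsilon^3)$ |
| $\sqrt{\sigma\epsilon}/L\le\alpha\le\sigma/L$ | $L^2\alpha^2/\epsilon^2$ | $\Theta(L^3\Delta\alpha^2/\epsilon^4)$ |
| $\alpha\ge\sigma/L$ | $\sigma^2/\epsilon^2$ | $\Theta(L\Delta\sigma^2/\epsilon^4)$ |

The last two rows show that the conflict described in [2] affects every two-point estimator. In the last row, no such estimator improves on the complexity of SNGD by more than a constant factor. The unnormalized branch of SPIDER-SFO falls outside these bounds only because it takes steps shorter than $\alpha$.

The first row shows that the conflict begins well above $\epsilon/L$. For epoch length $M$ and restart batch size $B$, the SPIDER variance bound in [2, Eq. (15)] is $M\alpha^2L^2/b+\sigma^2/B$. Making this at most $\epsilon^2$ costs $b+B/M\ge2L\alpha\sigma/\epsilon^2$ samples per iteration. At $\alpha=\sqrt{\sigma\epsilon}/L$, this exceeds $b^*(\alpha)$ by a factor of order $\sqrt{\sigma/\epsilon}$. Algorithm 1 avoids the loss by updating its running estimate once per cycle.

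Theorems 2 and 3 also apply to the harmonic schedule of S-SNGD [2, Corollary 1]. Take $L=\sigma=\Delta=1$ and small $\epsilon$. Let stage $s=1,\dots,\lfloor1/\epsilon\rfloor$ have learning rate $1/s$ and $M_0s$ iterations, where $M_0$ is a large fixed integer. Since $b^*(1/s)\ge1/\epsilon$, with equality for $s\ge\epsilon^{-1/2}$, a constant batch size $b$ gives

$$\mathcal C=\Theta\big(M_0\,\epsilon^{-2}\min\{1,b\epsilon\}\big).$$

By changing only the rule for choosing directions and the output, the batch size $\epsilon^{-2}$ of S-SNGD can therefore be lowered to order $\epsilon^{-1}$, and no further.

**Remark 1.** The hard objectives are high-dimensional and unbounded above. They belong to the setting of Theorem 1 and Remark 1 of [2], and do not satisfy the extra global bound in Theorems 3 and 4 there. Methods that evaluate one sample at more than two points are not covered. The steps of Algorithm 1 follow routes rather than gradient estimates, so Theorem 3 makes no claim about SPIDER-SFO itself at large learning rates.

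## 6 Conclusion

We determined the computation complexity of normalized methods as a function of the learning rate, for smooth samples that are each evaluated at two points. In the range $\epsilon\le\sigma\le cL\Delta/\epsilon$, raising the learning rate from $\epsilon/L$ to $\sqrt{\sigma\epsilon}/L$ costs only a constant factor. Beyond that threshold, the cost grows quadratically until it reaches the complexity of SNGD. For monotone stagewise schedules, a capacity of order $L\Delta/\epsilon^2$ is both necessary and sufficient.
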